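# Slow Modes Are Enough: An Explicit Bias That Removes Metastability from Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Many enhanced sampling methods learn the slowest eigenfunctions of a Langevin generator and apply a bias along them, expecting the biased system to relax on the next timescale. We prove that a suitable bias achieves this. For every smooth potential on a closed manifold and every $m$, we give an explicit quadratic polynomial $Q$ such that the bias $-\beta^{-1}\log Q(\psi_1,\dots,\psi_m)$ yields relaxation time at most $Cm^2H^2/\lambda_{m+1}$, in place of $1/\lambda_1$. All importance weights are at most $7$. The constant $C$ is absolute, and $H$ is a logarithmic parameter that grows at most linearly in the inverse temperature. Nothing is assumed about the geometry of the wells or about mixing on the level sets of the eigenfunctions. Up to a constant, no bias with bounded weights has a better worst-case bound. The construction extends to learned features with constant representation error in an energy norm. In contrast, flattening the histogram of the exact slowest eigenfunction can leave the relaxation time exponentially large.

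## 1 Introduction

The long-time behavior of a metastable system is governed by a few eigenfunctions of its **infinitesimal generator**. Unbiased trajectories rarely cross the barriers that determine these modes, so the modes are learned from biased simulations. Langevin-Informed Transfer Learning (LITL), due to Kostic et al. [1] and building on [2], does this with finite-sample guarantees.

Those guarantees leave open why one should use a bias $V$ at all. They assume independent biased samples, and they carry a factor $e^{2\beta\|V\|_\infty}$. By the Holley–Stroock lemma [3], this factor is at least as large as any speed-up in relaxation that $V$ produces. In practice, the learned modes serve as collective variables for the next biased simulation [4, 5]. The justification for this loop depends on the following question.

<p align="center"><i>Does some bias that depends only on the slow modes always remove the slow timescales?</i></p>

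The difficulty is that a bias changes the whole spectrum. It moves mass into regions of exponentially small probability, where it may create new traps. Existing convergence theory excludes this by assuming fast mixing on the level sets of the collective variable [6]. That assumption can fail for the exact slowest eigenfunction, whose level sets may be disconnected when there are two reaction channels.

We give a positive answer. The bias favors configurations from which the slow modes are hard to predict a short time ahead.

**Contributions.** *(i) Methodology:* We give a closed-form bias built from $m$ eigenpairs and their third moments. *(ii) Theory:* We bound its relaxation time with an absolute constant, for exact and for learned features. To our knowledge, this is the first general acceleration guarantee for biasing along slow modes. *(iii) Limits:* We prove a matching lower bound for arbitrary biases with bounded weights, and show that two standard biases fail even with exact eigenfunctions.

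**Paper organization.** Sec. 2 fixes the setting and Sec. 3 constructs the bias. Sec. 4 treats learned features and rate estimation, and Sec. 5 gives the lower bounds. Related work and all proofs are in the appendix.

## 2 Background and problem setup

**Langevin dynamics and its spectrum.** Let $\mathcal X$ be a compact connected Riemannian manifold without boundary, such as a periodic box or a sphere. For a smooth potential $U$ and $\beta>0$, set
$$L=\beta^{-1}\Delta-\nabla U\cdot\nabla,\qquad \pi(dx)\propto e^{-\beta U(x)}dx .$$
Let $(X_s)$ be the associated diffusion, and $T_s=e^{sL}$ its transfer operators. The eigenvalues of $-L$ are $0=\lambda_0<\lambda_1\le\cdots$, with orthonormal eigenfunctions $\psi_0=1,\psi_1,\dots$ in $L^2(\pi)$. Our sign convention is opposite to that of [1]. The transition density with respect to $\pi$ is
$$p_s(x,y)=\sum_{k\ge0}e^{-\lambda_ks}\psi_k(x)\psi_k(y).$$

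**Energy norms.** We write $\pi(f)=\int f\,d\pi$, $\|f\|^2=\pi(f^2)$, and
$$\Gamma(f,g)=\beta^{-1}\nabla f\cdot\nabla g,\qquad \mathfrak E(f,g)=\pi(\Gamma(f,g))=-\pi(fLg).$$
A repeated argument is written once. The energy space $\mathcal W^\mu$ of [1] is the Sobolev space $W^{1,2}(\mathcal X)$ with squared norm $\|f\|^2+\mathfrak E(f)/\mu$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

**Biased dynamics.** Replacing $U$ by $U+V$ gives the invariant law $\pi'\propto e^{-\beta V}\pi$ and the relaxation time
$$t_{\rm rel}(\pi')=\sup_f\frac{\operatorname{Var}_{\pi'}(f)}{\pi'(\Gamma(f))}.$$
Without bias, this is $1/\lambda_1$. We want $t_{\rm rel}(\pi')$ to be small and the importance weights $d\pi/d\pi'$ to be bounded. The second requirement matters: $V=-U$ removes every barrier, but its weights are typically exponentially large in the dimension.

**The logarithmic parameter.** Given a rate $\gamma>0$, we call $H\ge1$ *admissible* if
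$$\gamma/\lambda_1\le e^H\qquad\text{and}\qquad \sup_x p_{H/\gamma}(x,x)\le e^H. \tag{1}$$
Every sufficiently large $H$ is admissible, so (1) does not restrict the potential. On the unit torus $\mathbb T^d$, one can always take
$$H=1+\beta\operatorname{osc}U+d\log\big(2+\beta(\gamma+\max\Delta U)\big). \tag{2}$$
The smallest admissible value can be much lower. For instance, adding $n$ independent fast coordinates costs only $O(\log n)$. Both facts are proved in App. C.1.

## 3 Methodology

**The construction in brief.** Start the unbiased dynamics at $x$ and stop it after a short random time. Compute the variance of each slow feature at that time and divide by the feature's rate. The bias is minus the logarithm of the average of these ratios, with two additional terms that keep mass in the wells.

**Step 1. Diagonalizing the features.** Let $\mathcal H$ be a space of smooth functions that contains the constants and has dimension $m+1\ge2$. Choose a basis $z_0=1,z_1,\dots,z_m$ with
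$$\pi(z_jz_k)=\delta_{jk},\qquad \mathfrak E(z_j,z_k)=\ell_k\delta_{jk}.$$
This is the population version of the eigenvalue problem solved by LITL. Note that $\ell_k\ge\lambda_1$ for $k\ge1$.

**Step 2. Weighting by the prediction variance.** Fix a lag $t>0$. Let $\tau=t(1+\xi)$, where $\xi$ is a standard exponential variable independent of $X$. Define
$$Mf(x)=\mathbb E_xf(X_\tau),\qquad \sigma_k^2(x)=\operatorname{Var}_x z_k(X_\tau)=M(z_k^2)(x)-(Mz_k(x))^2 .$$
Thus $M=T_t(I-tL)^{-1}$ is a transfer operator composed with a resolvent. Our bias is $-\beta^{-1}\log w$, where
$$w=1+\frac1m\sum_{k=1}^m\Big[M(z_k^2)+\frac{\sigma_k^2}{t\ell_k}\Big]. \tag{3}$$

For intuition, consider two deep wells with committor $q$. The constant term retains the Boltzmann law, and the second term fills the less populated well. The third is approximately proportional to $q(1-q)$, the density of transition paths relative to $\pi$ [7].

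**Closed form.** Take $z_k=\psi_k$. Then $M\psi_k=\rho_k\psi_k$, with $\rho_k=e^{-t\lambda_k}/(1+t\lambda_k)$. Dropping the fast modes of $M(\psi_k^2)$ turns (3) into the concave quadratic polynomial
$$Q(\zeta)=1+\frac1m\sum_{k=1}^m\Big[\Big(1+\frac1{t\lambda_k}\Big)\Big(1+\sum_{j=1}^m\rho_j\,\pi(\psi_j\psi_k^2)\,\zeta_j\Big)-\frac{\rho_k^2}{t\lambda_k}\zeta_k^2\Big], \tag{4}$$
evaluated at $\Psi=(\psi_1,\dots,\psi_m)$. The following main result is proved in App. B.

**Theorem 3.1.** *Let $m\ge1$, let $H$ be admissible for $\gamma=\lambda_{m+1}$, and let $t\ge6H/\lambda_{m+1}$. Then $Q(\Psi)>0$ on $\mathcal X$, and the bias $V=-\beta^{-1}\log Q(\Psi)$ satisfies*
$$\frac{d\pi}{d\pi'}\le7,\qquad t_{\rm rel}(\pi')\lesssim m^2Ht .$$
*In particular, for $t=6H/\lambda_{m+1}$,*
$$\boxed{\,t_{\rm rel}(\pi')\lesssim \frac{m^2H^2}{\lambda_{m+1}}\,}$$

The theorem needs no separation between $\lambda_m$ and $\lambda_{m+1}$. It allows entropic barriers, any number of reaction channels, and slow rates of very different orders.

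As an illustration, fix a Morse potential on $\mathbb T^d$ with $m+1$ local minima. As $\beta\to\infty$, the time $1/\lambda_1$ grows exponentially, while $\lambda_{m+1}$ has a positive limit by the harmonic approximation [8]. By (2), the biased relaxation time is $O(\beta^2)$.

## 4 Relaxation and statistical bounds

Learned features are never exact eigenfunctions. The proof uses only the following property.

**(SR)** *Slow representation.* There are $A\ge1$, $\gamma>0$ and a linear map $\Pi:W^{1,2}(\mathcal X)\to\mathcal H$ such that, for all $f$,
$$\mathfrak E(\Pi f)\le A\,\mathfrak E(f),\qquad \|f-\Pi f\|^2\le\mathfrak E(f)/\gamma .$$

For $\mathcal H=\operatorname{span}(\psi_0,\dots,\psi_m)$, the spectral projector $P_m$ gives (SR) with $A=1$ and $\gamma=\lambda_{m+1}$.

**Theorem 4.1.** *Assume (SR). Let $H$ be admissible for $\gamma$, and let $t\ge6H/\gamma$. Then $1\le w\le e^{2H}$, $\pi(w)\le6$, and, for every smooth $f$,*
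$$\pi\big(w\,(f-\pi(f))^2\big)\lesssim Am^2Ht\;\pi\big(w\,\Gamma(f)\big). \tag{5}$$
*Consequently, if $\widehat w$ is smooth and $w/r\le\widehat w\le rw$, then $\pi'\propto\widehat w\pi$ satisfies*
$$d\pi/d\pi'\le6r^2,\qquad t_{\rm rel}(\pi')\lesssim r^2Am^2Ht .$$

A uniform error of order $1/\beta$ in the bias therefore costs only a constant factor. The features may also be rough approximations. Let $P_\theta$ be the $\mathcal W^\mu$-orthogonal projector onto $\mathcal H$. The quantity $\eta$ below is bounded by the representation error $\mathcal E_m(\theta)$ of [1].

**Proposition 4.2.** *If $\eta=\|P_m-P_\theta\|_{\mathcal W^\mu\to\mathcal W^\mu}\le1/2$, then (SR) holds with*
$$A=1+\tfrac43\eta^2(1+\mu/\lambda_1),\qquad \gamma=\lambda_{m+1}/A .$$

For $\mu=\lambda_1$, a representation error of $1/2$ thus gives the acceleration of Theorem 3.1 up to a constant.

The same bias also places enough samples on the barriers to estimate the rates. Given samples $x_1,\dots,x_n$, the LITL estimates $\widehat\lambda_k$ are, up to sign, the generalized eigenvalues of the pair
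$$\Big(\sum_ie^{\beta V(x_i)}\Gamma(z_j,z_k)(x_i)\Big)_{jk},\qquad\Big(\sum_ie^{\beta V(x_i)}z_j(x_i)z_k(x_i)\Big)_{jk}.$$
They do not depend on the basis of $\mathcal H$.

**Corollary 4.3.** *In the setting of Theorem 3.1, take $\mathcal H=\operatorname{span}(\psi_0,\dots,\psi_m)$. Assume $t\lambda_m\le1$ and $\nabla^2U+\beta^{-1}\mathrm{Ric}\succeq-\kappa$ for some $\kappa\ge0$. Let $V=-\beta^{-1}\log\widehat w$ be smooth, with $w/2\le\widehat w\le2w$. Observe one stationary biased trajectory at $n$ times spaced by $Cm^2Ht$, where $C$ is a large absolute constant. If $\varepsilon,\delta\in(0,1)$ and*
$$n\ge C\,m^2(1+\kappa t)/(\varepsilon^2\delta),$$
*then, with probability at least $1-\delta$, we have $|\widehat\lambda_k-\lambda_k|\le\varepsilon\lambda_k$ for all $k\le m$.*

This bound counts the cost of generating the samples. The total simulated time is polynomial in $H$, whereas one slow relaxation of the unbiased system can take time $e^H/\gamma$.

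## 5 Examples

Two examples, both proved in App. D, show the limits of slow-mode biasing.

**A ring of wells.** The factor $m^2H^2$ is necessary, even for biases that are not functions of the slow modes.

**Proposition 5.1.** *There is an absolute constant $C_0$ with the following property. For every $m\ge1$ and $h\ge1+\log(m+1)$, there is a smooth potential on a circle, with $\beta=1$, for which $H=C_0h$ is admissible for $\lambda_{m+1}$ and every bias with $d\pi/d\pi'\le D$ satisfies*
$$t_{\rm rel}(\pi')\gtrsim\frac{m^2H^2}{D\,\lambda_{m+1}}.$$

**A double well with two channels.** On $\mathbb R/4\mathbb Z$, let $U$ be smooth, even, $2$-periodic, and strictly increasing on $[0,1]$, with $U(0)=0$ and $U(1)=1$. Let $\varrho$ be the density of $\psi_1$ under $\pi$. Consider
$$V_\alpha=\alpha\beta^{-1}\log\varrho(\psi_1)\quad(0\le\alpha\le1),\qquad V_{\nabla}=-\beta^{-1}\log|\psi_1'|^2 .$$
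Here $V_1$ is the flat-histogram bias, and $0<\alpha<1$ gives its well-tempered versions. The bias $V_\nabla$ is the eigenfunction analogue of the Kolmogorov bias [9].

**Proposition 5.2.** *As $\beta\to\infty$, the relaxation time is at least $e^{(|2\alpha-1|-o(1))\beta}$ under $V_\alpha$, and at least $e^{(1-o(1))\beta}$ under $V_\nabla$.*

Thus neither $V_1$ nor $V_\nabla$ improves the Arrhenius exponent. For the same system, Theorem 3.1 with $m=1$ gives a relaxation time polynomial in $\beta$.

## 6 Conclusions

The first $m$ eigenfunctions of a Langevin generator contain enough information to remove the first $m$ timescales. One quadratic polynomial turns them into a bias with bounded weights, at a cost of $m^2H^2$ that cannot be improved in general. This identifies a target for iterative schemes: the logarithm of the short-time prediction variance, regularized as in (3).

**Limitations.** We do not prove that training from an arbitrary initialization finds this bias. Corollary 4.3 describes the learning loop once it has found the slow subspace. For general features, $\log w$ must itself be approximated. Evaluating (4) can involve cancellations of relative size $t\lambda_1$. The results concern reversible dynamics in continuous time on compact spaces, and the absolute constants are not optimized.

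## References

[1] V. R. Kostic, K. Lounici, H. Halconruy, T. Devergne, M. Parrinello, M. Pontil. Langevin-informed transfer learning: replacing target samples by black-box feedback. arXiv:2610.01522.

[2] T. Devergne, V. Kostic, M. Parrinello, M. Pontil. From biased to unbiased dynamics: an infinitesimal generator approach. arXiv:2406.09028.

[3] R. Holley, D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.*, 1987.

[4] J. McCarty, M. Parrinello. A variational conformational dynamics approach to the selection of collective variables in metadynamics. *J. Chem. Phys.*, 2017.

[5] L. Bonati, G. Piccini, M. Parrinello. Deep learning the slow modes for rare events sampling. *PNAS*, 2021.

[6] T. Lelièvre, M. Rousset, G. Stoltz. Long-time convergence of an adaptive biasing force method. *Nonlinearity*, 2008.

[7] W. E, E. Vanden-Eijnden. Towards a theory of transition paths. *J. Stat. Phys.*, 2006.

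[8] B. Simon. Semiclassical analysis of low lying eigenvalues, I. *Ann. Inst. H. Poincaré A*, 1983.

[9] P. Kang, E. Trizio, M. Parrinello. Computing the committor with the committor. arXiv:2401.05279.

[10] T. Lelièvre, K. Minoukadeh. Long-time convergence of an adaptive biasing force method: the bi-channel case. *Arch. Ration. Mech. Anal.*, 2011.

[11] H. Lee, M. Santana-Gijzen, J. Weare. Sampling with collective variables: relative error analysis for umbrella sampling under general conditions. arXiv:2610.18717.

[12] F. Nüske, P. Koltai, L. Boninsegna, C. Clementi. Spectral properties of effective dynamics from conditional expectations. arXiv:1901.01557.

[13] M. Chak, T. Lelièvre, G. Stoltz, U. Vaes. Optimal importance sampling for overdamped Langevin dynamics. arXiv:2307.11744.

[14] L. Guo, C. Hartmann, T. Berger, F. Nüske. Optimal bias potentials via ergodic optimal control and generator learning. arXiv:2609.28010.

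[15] E. Trizio, P. Kang, M. Parrinello. Everything everywhere all at once: a probability-based enhanced sampling approach to rare events. arXiv:2410.17029.

[16] F. Koehler, H. Lee, T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. arXiv:2411.09117.

[17] A. Agarwal, G. Iyer, A. Jameson, S. Son, W. Wimmer. Convergence of Langevin AIS for multimodal distributions. arXiv:2604.17526.

[18] D. Spielman, N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.

[19] T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan, L. Trevisan. Improved Cheeger's inequality. *STOC*, 2013.

[20] S. Petermichl, A. Volberg. Heating of the Ahlfors–Beurling operator. *Duke Math. J.*, 2002.

[21] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

# Appendix

App. A discusses earlier work. App. B proves the two theorems, App. C proves the remaining claims of Secs. 2 and 4, and App. D treats the examples.

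## A Related work and positioning

**Sampling along collective variables.** The analysis in [6] assumes a uniform logarithmic Sobolev inequality on the level sets of the collective variable. In [10], this is relaxed for a two-channel model. The recent analysis of umbrella sampling in [11] also takes a suitable collective variable as its input. Eigenfunctions are known to preserve slow rates under coarse-graining [12], but this does not control the dynamics after biasing. Theorem 3.1 provides that control without a hypothesis on conditional measures.

**Design of bias potentials.** In [13], the bias minimizes the asymptotic variance of given observables, with an explicit solution in one dimension. In [14], generator learning is used to steer the dynamics toward a target set. The closest construction to ours is [15]. It combines the Kolmogorov bias with a metadynamics-like bias along a transformed committor, and shows numerically that wells and barriers are both sampled. These works do not give a relaxation bound in terms of the next eigenvalue.

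**Higher-order spectral gaps.** A gap above a few slow eigenvalues allows fast sampling when the chain is initialized from target samples [16]. Annealed importance sampling achieves time $O(\beta^2)$ for suitable fixed potentials [17]. Our result gives a single stationary dynamics, with a constant that is uniform over potentials and dimensions.

**Ideas used in the proof.** The normalization by $\ell_k$ is modeled on effective-resistance sampling [18]. The covering argument in Lemma B.4 is inspired by the step-function approximation in the improved Cheeger inequality [19]. Lemma B.2 uses the heat-flow Bellman function method; see [20].

## B Proofs of Theorems 3.1 and 4.1

Assume the hypotheses of Theorem 4.1. Put
$$Y=X_{t+\tau},\qquad \bar M=T_tM,\qquad \bar p(x,y)=\mathbb E\,p_{t+\tau}(x,y).$$
Then $\bar p$ is the symmetric kernel of $\bar M$. We split
$$f-\pi(f)=(f-\bar Mf)+(\bar Mf-\pi(f))$$
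and control the two terms in Lemmas B.2 and B.4.

The spectral expansion, Cauchy–Schwarz and (1) give, for $s\ge H/\gamma$ and $j\ge0$,
$$\Big|\sum_{k\ge j}e^{-\lambda_ks}\psi_k(x)\psi_k(y)\Big|\le e^H e^{-\lambda_j(s-H/\gamma)}. \tag{6}$$
In particular, $p_s\le e^H$ for these $s$. We also have $1/(t\lambda_1)\le e^H/6$.

### B.1 Properties of the weight

**Lemma B.1.** *We have $1\le w\le e^{2H}$ and $\pi(w)\le6$. For $s\ge0$ and $g\ge0$,*
$$T_sMg\le e^{s/t}Mg,\qquad \operatorname{Var}_xz_k(X_{s+\tau})\le e^{s/t}\sigma_k^2(x),\qquad T_sw\le e^{s/t}w .$$

*Proof.* By (6), $0\le\sigma_k^2\le M(z_k^2)\le e^H$. Hence
$$1\le w\le1+e^H+e^{2H}/6\le e^{2H}.$$
The operator $M$ has eigenvalues $\rho_j=\mathbb Ee^{-\lambda_j\tau}$. Since $\mathbb E\tau=2t$, they satisfy $1-\rho_j^2\le2(1-\rho_j)\le4t\lambda_j$. Therefore
$$\pi(\sigma_k^2)=\pi\big(z_k(I-M^2)z_k\big)\le4t\ell_k .$$
Together with $\pi(M(z_k^2))=1$, this gives $\pi(w)\le6$.

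The density of $s+\tau$ is at most $e^{s/t}$ times that of $\tau$, which proves the first displayed inequality. Applying it to $g=(z_k-c)^2$ with $c=Mz_k(x)$ proves the second. The law of total variance gives $T_s\sigma_k^2(x)\le\operatorname{Var}_xz_k(X_{s+\tau})$. The third inequality now follows term by term from (3). ∎

### B.2 Fast fluctuations

**Lemma B.2.** *For smooth $f$, we have $\pi(w(f-\bar Mf)^2)\le120Ht\,\pi(w\Gamma(f))$.*

*Proof.* **Step 1: A weighted dissipation bound.** For smooth $g$, put $g_s=T_sg$ and $w_s=T_sw\ge1$. Define
$$B(g,w)=\frac{g^2}{w}(3+\log w).$$
Write $\varphi=3+\log w_s$, $a=\nabla g_s$ and $b=(g_s/w_s)\nabla w_s$. Differentiating and integrating by parts gives
$$-\frac d{ds}\pi(B(g_s,w_s))=\frac1\beta\,\pi\Big(\frac{2\varphi|a-b|^2+4a\cdot b-3|b|^2}{w_s}\Big).$$
Since $\varphi\ge3$, the numerator is at least
$$6|a|^2-8a\cdot b+3|b|^2\ge\tfrac23|a|^2.$$
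Using $B(g_s,w_s)\ge0$ and $3+\log w\le5H$, we obtain
$$\int_0^\infty\pi\big(\Gamma(g_s)/w_s\big)\,ds\le8H\,\pi(g^2/w). \tag{7}$$

**Step 2: Duality.** Let $\omega(s)=\mathbb P(t+\tau>s)=\min(1,e^{2-s/t})$. Then
$$\pi\big(g(f-\bar Mf)\big)=\int_0^\infty\omega(s)\,\mathfrak E(f,g_s)\,ds .$$
We have $w_s\le e^{s/t}w$ and $\int_0^\infty\omega(s)^2e^{s/t}ds\le15t$. Cauchy–Schwarz and (7) give
$$\pi\big(g(f-\bar Mf)\big)^2\le15t\,\pi(w\Gamma(f))\cdot8H\,\pi(g^2/w).$$
Take $g=w(f-\bar Mf)$. ∎

### B.3 The weight dominates the transition density

**Lemma B.3.** *For all $x,y$, we have $\bar p(x,y)\le100\,m\,w(x)$.*

*Proof.* Let $K=\sum_{k=0}^mz_k^2\ge1$, and let $P$ be the $L^2(\pi)$-orthogonal projector onto $\mathcal H$.

**Step 1: Functions with small support decay.** By (SR),
$$\|(I-P)T_{1/\gamma}\|^2\le\sup_{\lambda\ge0}(\lambda/\gamma)e^{-2\lambda/\gamma}=\frac1{2e}.$$
The adjoint $T_{1/\gamma}(I-P)$ has the same norm. Suppose that $\pi(K\mathbf 1_{\phi\ne0})\le1/36$. Applying Cauchy–Schwarz to each coefficient $\pi(\phi z_k)$ gives $\|P\phi\|\le\|\phi\|/6$. Hence
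$$\|T_{1/\gamma}\phi\|\le\big(\tfrac16+(2e)^{-1/2}\big)\|\phi\|\le e^{-1/2}\|\phi\| . \tag{8}$$

**Step 2: Removing multiples of $K$.** Fix $y$. Put $s_n=(H/2+n)/\gamma$ and $g_0=p_{s_0}(\cdot,y)$. Then $\pi(g_0)=1$ and $\|g_0\|\le e^{H/2}$. Define recursively
$$a_n=\inf\big\{a\ge0:\ \pi(K\mathbf 1_{g_n>aK})\le\tfrac1{36}\big\},\qquad g_{n+1}=T_{1/\gamma}(g_n-a_nK)_+ .$$
The infimum is attained by monotone convergence. So (8) gives $\|g_{n+1}\|\le e^{-1/2}\|g_n\|$.

For every $a\in[0,a_n)$,
$$\pi(g_n)-\pi(g_{n+1})=\pi(\min(g_n,a_nK))\ge a\,\pi(K\mathbf 1_{g_n>aK})\ge a/36 .$$
Letting $a\uparrow a_n$ and summing gives $\sum_na_n\le36$.

**Step 3: Conclusion.** Let $N=\lceil2H\rceil$. Then $\|g_N\|\le e^{-H/2}$, so $T_{s_0}g_N\le1$ by Cauchy–Schwarz and (1). Also $s_N+s_0\le4H/\gamma\le t$. Iterating the inequality $g_n\le a_nK+(g_n-a_nK)_+$ therefore yields, for $s\ge t$,
$$p_s(\cdot,y)\le1+\sum_{n<N}a_nT_{s-s_n}K .$$
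Set $s=t+\tau$ and average over $\tau$. By Lemma B.1,
$$\bar p(\cdot,y)\le1+\sum_{n<N}a_nT_{t-s_n}MK\le1+36e\,MK .$$
Finally, (3) gives $MK\le1+m(w-1)\le mw$. ∎

### B.4 Slow fluctuations

**Lemma B.4.** *For smooth $f$, we have $\|\bar Mf-\pi(f)\|_\infty^2\lesssim Am^2Ht\,\pi(w\Gamma(f))$.*

*Proof.* Fix $y$, and let $u$ be the smooth mean-zero solution of
$$-Lu=\bar p(\cdot,y)-1 .$$
Then $\bar Mf(y)-\pi(f)=\mathfrak E(f,u)$. By Cauchy–Schwarz, it suffices to prove
$$\pi\big(\Gamma(u)/w\big)\lesssim Am^2Ht . \tag{9}$$
The idea is that $u$ barely changes along trajectories started where $w$ is small, and this can happen near only $O(m)$ values of $u$.

**Step 1: Flux and range of $u$.** For an interval $I=[b,b']$, test the equation for $u$ against $\phi=\min((u-b)_+,|I|)$. This gives
$$\pi\big(\Gamma(u)\mathbf 1_{u\in I}\big)=\mathfrak E(\phi,u)=\pi\big(\phi\,(\bar p(\cdot,y)-1)\big)\le|I| . \tag{10}$$
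Endpoints do not matter, because $\nabla u=0$ almost everywhere on each level set.

Next, $u(x)=\mathbb E\int_{t+\tau}^\infty(p_s(x,y)-1)\,ds$. By (6),
$$\|u\|_\infty\le e^H/\lambda_1\le te^{2H}/6.$$
Put $J=\lceil3H\rceil$. Then $\operatorname{osc}u\le2^Jt$ and $w\le2^J$.

**Step 2: The spread of $u(Y)$.** Fix $x$, and let $c$ be a median of $u(Y)$ under $\mathbb P_x$. Consider the $2J$ ramp functions
$$\min\big((\pm(u-c)-2^jt)_+,\;2^jt\big),\qquad0\le j<J .$$
List them as $\phi_i$, and write $h_i$ for the height $2^jt$ of $\phi_i$. They vary on intervals of values of $u$ with disjoint interiors, so they are $\mathfrak E$-orthogonal. By (10), $\mathfrak E(\phi_i)\le h_i$.

If $2^nt\le|u-c|<2^{n+1}t$ with $n\ge1$, the first $n$ ramps of one sign are saturated. Their heights sum to $(2^n-1)t$. Hence, everywhere,
$$|u-c|\le2t+2\sum_i\phi_i^2/h_i . \tag{11}$$
Each $\phi_i(Y)$ vanishes with probability at least $1/2$, so $(\mathbb E_x\phi_i(Y))^2\le\frac12\mathbb E_x\phi_i(Y)^2$. It follows that
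$$\mathbb E_x\phi_i(Y)^2\le2\operatorname{Var}_x\phi_i(Y)\le4\operatorname{Var}_x(\Pi\phi_i)(Y)+4\,\mathbb E_x(\phi_i-\Pi\phi_i)(Y)^2 . \tag{12}$$
For the last term, Lemma B.3 and (SR) give
$$\sum_i\frac{\mathbb E_x(\phi_i-\Pi\phi_i)(Y)^2}{h_i}\le100\,m\,w(x)\,\frac{2J}{\gamma}\lesssim mt\,w(x). \tag{13}$$

For the variance term, fix points $y_1,y_2$ and define
$$\Lambda(g)=\Pi g(y_1)-\Pi g(y_2),\qquad R=\sum_{k=1}^m\frac{(z_k(y_1)-z_k(y_2))^2}{\ell_k}.$$
Expanding $\Pi g$ in the basis $(z_k)$ and using Cauchy–Schwarz gives
$$\Lambda(g)^2\le R\,\mathfrak E(\Pi g)\le AR\,\mathfrak E(g).$$
Take $g=\sum_i\Lambda(\phi_i)\phi_i/h_i$, and put $S=\sum_i\Lambda(\phi_i)^2/h_i$. Then $\Lambda(g)=S$, and orthogonality gives $\mathfrak E(g)\le S$. Thus $S\le AR$.

Now average over independent copies $y_1,y_2$ of $Y$. Lemma B.1 and (3) give
$$\sum_i\frac{\operatorname{Var}_x(\Pi\phi_i)(Y)}{h_i}\le A\sum_{k=1}^m\frac{\operatorname{Var}_xz_k(Y)}{\ell_k}\le eAmt\,w(x). \tag{14}$$
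Combining (11)–(14), we obtain $\mathbb E_x|u(Y)-c|\lesssim Amt\,w(x)$.

**Step 3: The drift of $u$.** Since $T_s$ and $\bar M$ commute, Lemma B.3 gives
$$0\le T_s[\bar p(\cdot,y)](x)=\int\bar p(x,y')\,p_s(y',y)\,\pi(dy')\le100\,m\,w(x).$$
Hence $|T_sLu(x)|\le100\,m\,w(x)$, and
$$|\mathbb E_xu(Y)-u(x)|=\Big|\mathbb E\int_0^{t+\tau}T_sLu(x)\,ds\Big|\le300\,mt\,w(x).$$
Together with Step 2, this gives an absolute constant $C_1$ such that, for all $x$,
$$\mathbb E_x|u(Y)-u(x)|\le2\,\mathbb E_x|u(Y)-c|+|\mathbb E_xu(Y)-u(x)|\le C_1Amt\,w(x). \tag{15}$$

**Step 4: Covering.** Fix $a\ge1$ and put $\delta=C_1Amta$. Let $x_1,\dots,x_n\in\{w\le a\}$ have values $u(x_i)$ that are pairwise more than $4\delta$ apart. The sets $B_i=\{|u-u(x_i)|\le2\delta\}$ are disjoint.

By (15) and Markov's inequality, $\mathbb P_{x_i}(Y\in B_i)\ge1/2$. By Lemma B.3 and the symmetry of $\bar p$,
$$\frac n2\le\sum_i\int_{B_i}\bar p(x_i,y')\,\pi(dy')\le100\,m\,\pi(w)\le600\,m .$$
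Taking a maximal such family shows that $u(\{w\le a\})$ is covered by at most $1200m$ intervals of length $8\delta$. By (10),
$$\pi\big(\Gamma(u)\mathbf 1_{w\le a}\big)\lesssim Am^2t\,a .$$
Since $1\le w\le2^J$,
$$\pi\big(\Gamma(u)/w\big)\le\sum_{j=1}^J2^{1-j}\,\pi\big(\Gamma(u)\mathbf 1_{w\le2^j}\big)\lesssim Am^2tJ .$$
As $J\le4H$, this proves (9). ∎

### B.5 Proof of Theorem 4.1

The bounds on $w$ are in Lemma B.1. Since $\pi(w)\le6$,
$$\pi\big(w(f-\pi(f))^2\big)\le2\pi\big(w(f-\bar Mf)^2\big)+12\,\|\bar Mf-\pi(f)\|_\infty^2 .$$
Lemmas B.2 and B.4 give (5).

For $\pi'\propto\widehat w\pi$, we have $d\pi/d\pi'=\pi(\widehat w)/\widehat w\le6r^2$. Replacing $w$ by $\widehat w$ on both sides of (5) costs a factor $r^2$. The relaxation bound follows from $\operatorname{Var}_{\pi'}(f)\le\pi'((f-\pi(f))^2)$. ∎

### B.6 Proof of Theorem 3.1

Take $z_k=\psi_k$, $\Pi=P_m$, $A=1$ and $\gamma=\lambda_{m+1}$. Apply (6) with $j=m+1$, using $\tau\ge t$ and $\pi(\psi_k^2)=1$. This gives
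$$\Big\|M(\psi_k^2)-1-\sum_{j=1}^m\rho_j\,\pi(\psi_j\psi_k^2)\,\psi_j\Big\|_\infty\le e^{2H-\gamma t}\le e^{-4H}.$$
Comparing (3) and (4),
$$\|w-Q(\Psi)\|_\infty\le(1+e^H/6)\,e^{-4H}<0.03 .$$
Since $w\ge1$, Theorem 4.1 applies to $\widehat w=Q(\Psi)$ with $r=1/0.97$, and $6r^2<7$. ∎

## C Admissibility, learned features and estimation

### C.1 The size of $H$

Work on $\mathbb T^d=(\mathbb R/\mathbb Z)^d$, and put $b=\max\Delta U\ge0$. The ground-state transform reads
$$e^{-\beta U/2}Le^{\beta U/2}=\beta^{-1}\Delta-\tfrac\beta4|\nabla U|^2+\tfrac12\Delta U .$$
The density of $\pi$ is at least $e^{-\beta\operatorname{osc}U}$, and the kernel of $e^{s\Delta/\beta}$ is at most $(1+\sqrt{\beta/s})^d$. The Feynman–Kac formula therefore gives
$$p_s(x,x)\le e^{\beta\operatorname{osc}U+sb/2}\big(1+\sqrt{\beta/s}\big)^d .$$
Take $s=1/(\gamma+b)\le H/\gamma$. Since $p_s(x,x)$ decreases in $s$, the value (2) satisfies the second condition in (1). The first condition follows from $\lambda_1\ge\beta^{-1}e^{-\beta\operatorname{osc}U}$, obtained by comparison with the uniform law.

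Now add $n$ independent coordinates, each with spectral gap at least $\gamma=\lambda_{m+1}$ and with $p_{1/\gamma}(x,x)\le c_0$. The eigenvalues $\lambda_1,\dots,\lambda_{m+1}$ are unchanged. Put $H'=\max\{H+1,\,1+\log(nc_0)\}$. At time $H'/\gamma$, each new factor of the diagonal kernel is at most $1+c_0e^{1-H'}\le1+1/n$. Their product is at most $e$, so $H'$ is admissible.

### C.2 Proof of Proposition 4.2

For $z\in\mathcal H$, put $r=z-P_mz=(P_\theta-P_m)z$. The projector $P_m$ is orthogonal in $\mathcal W^\mu$, so
$$\|r\|_{\mathcal W^\mu}^2\le\frac{\eta^2}{1-\eta^2}\|P_mz\|_{\mathcal W^\mu}^2\le\tfrac43\eta^2\|P_mz\|_{\mathcal W^\mu}^2 .$$
Thus $P_m$ is injective on $\mathcal H$, and by dimension it maps $\mathcal H$ onto the slow subspace. Define $\Pi f\in\mathcal H$ by $P_m\Pi f=P_mf$. Since $\Pi1=1$, we may assume $\pi(f)=0$.

For $r=\Pi f-P_mf$, the Poincaré inequality gives
$$\mathfrak E(r)\le\tfrac43\eta^2\big(\mu\|P_mf\|^2+\mathfrak E(P_mf)\big)\le(A-1)\,\mathfrak E(P_mf).$$
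Hence $\mathfrak E(\Pi f)=\mathfrak E(P_mf)+\mathfrak E(r)\le A\,\mathfrak E(f)$. Moreover, $f-\Pi f=(f-P_mf)-r$ is orthogonal to the slow subspace. Therefore
$$\lambda_{m+1}\|f-\Pi f\|^2\le\Big(\sqrt{\mathfrak E(f-P_mf)}+\sqrt{(A-1)\,\mathfrak E(P_mf)}\Big)^2\le A\,\mathfrak E(f).\qquad∎$$

### C.3 Proof of Corollary 4.3

Since $t\lambda_m\le1$, we have $\rho_k\ge1/(2e)$ for $k\le m$. Jensen's inequality gives $\rho_k^2\psi_k^2\le M(\psi_k^2)$.

Under the curvature assumption, the reverse local Poincaré inequality [21, Thm. 4.7.2] states that
$$T_s(f^2)-(T_sf)^2\ge\frac{1-e^{-2\kappa s}}{\kappa}\,\Gamma(T_sf),$$
with coefficient $2s$ when $\kappa=0$. For $s\ge t$, the coefficient is at least $2t/(1+2\kappa t)$. Conditioning on $\tau$ and using $\mathbb Ee^{-2\lambda_k\tau}\ge\rho_k^2$, we obtain
$$\sigma_k^2\ge\frac{2t\rho_k^2}{1+2\kappa t}\,\Gamma(\psi_k).$$
Consequently,
$$\sum_{k=0}^m\psi_k^2+\sum_{k=1}^m\frac{\Gamma(\psi_k)}{\lambda_k}\lesssim m(1+\kappa t)\,w . \tag{16}$$

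Let $v=d\pi/d\pi'$, so that $v\le24/w$. Consider the matrix-valued functions
$$v\,(\psi_j\psi_k)_{0\le j,k\le m},\qquad v\,\Big(\frac{\Gamma(\psi_j,\psi_k)}{\sqrt{\lambda_j\lambda_k}}\Big)_{1\le j,k\le m}.$$
Both are positive semidefinite and have mean $I$ under $\pi'$. By (16), their traces are $\lesssim m(1+\kappa t)$ pointwise. Their squared Frobenius norms are at most their squared traces, and so have expectation $\lesssim m^2(1+\kappa t)$.

By Theorem 4.1, the sampling interval is at least $t_{\rm rel}(\pi')$. The autocorrelation of each entry at lag $i$ is therefore at most $e^{-i}$. Both empirical averages thus have mean squared Frobenius error $\lesssim m^2(1+\kappa t)/n$.

By Markov's inequality, with probability at least $1-\delta$, both averages are within $\varepsilon/3$ of $I$ in operator norm. The min–max principle then gives
$$1-\varepsilon\le\frac{1-\varepsilon/3}{1+\varepsilon/3}\le\frac{\widehat\lambda_k}{\lambda_k}\le\frac{1+\varepsilon/3}{1-\varepsilon/3}\le1+\varepsilon\qquad(1\le k\le m).\qquad∎$$

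## D Examples

### D.1 Proof of Proposition 5.1

Take a circle of length $l=2(m+1)h$, and note that $l\le e^{2h}$. Let $U$ be a smooth $2h$-periodic function within $1/2$ of $\operatorname{dist}(x,2h\mathbb Z)$.

**The fast rate.** If $f(0)=0$, integration by parts gives $\int_0^hf^2e^{-x}dx\le4\int_0^hf'^2e^{-x}dx$. So $\|f\|^2\le4e\,\mathfrak E(f)$ whenever $f$ vanishes at the $m+1$ points of $2h\mathbb Z$. By min–max, $\lambda_{m+1}\ge1/(4e)$. Test functions supported on $m+2$ disjoint unit intervals give $\lambda_{m+1}\lesssim1$.

**Admissibility.** The density of $\pi$ is at least $e^{-h-1}/l$. Hence
$$\|f-\pi(f)\|_\infty^2\le\Big(\int|f'|\,dx\Big)^2\le l^2e^{h+1}\mathfrak E(f)\le e^{6h}\mathfrak E(f).$$
By duality, $\sum_{k\ge1}\psi_k(x)^2/\lambda_k\le e^{6h}$ for every $x$. It follows that $\lambda_1\ge e^{-6h}$ and $p_s(x,x)\le1+e^{6h}/s$. Thus $H=C_0h$ is admissible for a large absolute constant $C_0$.

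**The lower bound.** Let $f=(f_1,f_2)$ map $\mathcal X$ at unit speed onto a round circle centered at the origin of $\mathbb R^2$. Its radius is at least $l/7$. The periodicity of $U$ gives $\pi(f)=0$. If $d\pi/d\pi'\le D$, then
$$\sum_{i=1}^2\operatorname{Var}_{\pi'}(f_i)\ge\frac1D\sum_{i=1}^2\operatorname{Var}_\pi(f_i)\ge\frac{l^2}{49D},\qquad\sum_{i=1}^2\pi'(\Gamma(f_i))=1 .$$
Therefore $t_{\rm rel}(\pi')\ge l^2/(49D)\gtrsim m^2H^2/(D\lambda_{m+1})$. ∎

### D.2 Proof of Proposition 5.2

**The slow mode.** Since $U$ increases on $[0,1]$, any $f$ with $f(0)=0$ satisfies
$$f(x)^2e^{-\beta U(x)}\le\int_0^1f'^2e^{-\beta U}\qquad(0\le x\le1).$$
Applying this to functions that vanish at both wells gives $\lambda_2\ge1/\beta$. Test functions supported on three disjoint arcs of length $1/\beta$ give $\lambda_2=O(\beta)$. With (2), after rescaling the circle, these bounds justify the polynomial relaxation time claimed in Sec. 5.

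Let $\psi$ be the positive ground state on $[0,1]$ with $\psi'(0)=0$ and $\psi(1)=0$, and let $\lambda$ be its eigenvalue. The test function $\min(1,2(1-x))$ shows that $\lambda$ is exponentially small in $\beta$. Extend $\psi$ evenly about $0$ and oddly about $1$. For large $\beta$ we have $\lambda<\lambda_2$, so this extension is a multiple of $\psi_1$.

On $[0,1]$,
$$-\psi'(x)=\beta\lambda\,e^{\beta U(x)}\int_0^x\psi\,e^{-\beta U}.$$
So $\psi$ decreases, and the integrand is nonnegative and decreasing. Hence $|\psi_1'|\propto e^{\beta U}F$, where $F$ is even and $2$-periodic, and $x\le F(x)\le1$ on $[0,1]$.

**The biased laws.** Each interior value of $\psi_1$ is taken at two mirror points. Therefore $\varrho(\psi_1)\propto e^{-\beta U}/|\psi_1'|\propto e^{-2\beta U}/F$. The biased densities are proportional to
$$e^{(2\alpha-1)\beta U}F^\alpha\quad\text{under }V_\alpha,\qquad e^{\beta U}F^2\quad\text{under }V_\nabla .$$
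Let $\theta$ be the coefficient of $\beta U$ in the exponent. If $\theta\ge0$, cut the circle at the two wells. If $\theta<0$, cut it at the two saddles. Let $f$ equal $+1$ on one arc and $-1$ on the other, interpolated linearly within a fixed small distance $\epsilon$ of the cuts.

By symmetry, $\pi'(f)=0$, and $\operatorname{Var}_{\pi'}(f)$ is bounded below uniformly in $\beta$. The bounds on $F$ and the Laplace principle give
$$\limsup_{\beta\to\infty}\beta^{-1}\log\pi'(\Gamma(f))\le-|\theta|\min\{1-U(\epsilon),\,U(1-\epsilon)\}.$$
Letting $\epsilon\to0$ proves both claims. ∎
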